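# Variational Bayes Asymptotically Dominates Bayes Estimation in Wide Linear Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

In unidentifiable models, the variational Bayes (VB) approach sometimes generalizes better than the Bayes estimation that it approximates. Since Bayes estimation is admissible, this advantage has been expected to reverse for some true distribution near the singularities. We show that it need not. Consider a three-layer linear neural network with $H$ hidden units and whitened inputs, and let $l\le L$ be the smaller and the larger of its input and output dimensions. We prove that, if $H\ge 3(l+1)$ and $L\ge 2(l+1)$, the VB approach asymptotically dominates exact Bayes estimation with the same prior. At the leading order $1/n$, its generalization error is no larger, uniformly over all true maps, and is strictly smaller on and near the singularities. The ratio of the two errors can be arbitrarily large, and neither threshold can be lowered. We also explain why admissibility does not prevent this: in the limit problem at a singularity, the Bayes estimator is admissible if and only if the learning coefficient is at most one.

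## 1 Introduction

Layered neural networks are unidentifiable, and their singularities affect generalization. Bayes estimation benefits from them. Its generalization error is $\lambda/n+o(1/n)$, where the learning coefficient $\lambda$ can be far below half the parameter dimension [Watanabe, 2009; Aoyagi and Watanabe, 2005]. Because the Bayes posterior is expensive to compute, it is often replaced by the variational Bayes (VB) posterior [Hinton and van Camp, 1993; Attias, 1999]. What this replacement does to prediction is a basic question, which the free energy alone does not answer [Wei and Lau, 2023].

Our starting point is [Nakajima and Watanabe, 2007]. That paper showed that the VB approach in linear neural networks is asymptotically a positive-part James–Stein type shrinkage. It also exhibited a network whose VB generalization coefficient is no larger than the Bayes one at every true rank. Its authors argued that this cannot amount to domination, because Bayes estimation is admissible. They expected the order to reverse in the *delicate* situations, where true singular values are of order $n^{-1/2}$. They confirmed the reversal for one output and one hidden unit, the case in which the delicate Bayes error was known [Watanabe and Amari, 2003]. Their calculations assume $H\le l$, but the admissibility argument does not involve the width.

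The global VB solution has since been found exactly [Nakajima *et al.*, 2013; 2015]. In decision theory, singular value shrinkage estimators and hierarchical Bayes estimators are known to dominate the maximum likelihood (ML) estimator under suitable conditions [Efron and Morris, 1972; Tsukuma, 2008; Matsuda and Komaki, 2015; Matsuda and Strawderman, 2022]. Admissibility has been studied for hierarchical priors [Berger *et al.*, 2005] and for neural network priors [Coulson and Wells, 2026]. To our knowledge, no variational approximation has been shown to dominate the posterior that it approximates. Bayes estimation is a harder benchmark than ML estimation, since its risk is not constant and is already small near the singularities.

We obtain the following results.

1. **If $H\ge3(l+1)$ and $L\ge2(l+1)$, the VB approach asymptotically dominates Bayes estimation** (Theorem 1). The bound is uniform over all true maps, so it includes every delicate situation.

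2. **Both thresholds are sharp** (Theorem 2). For $H\ge 3(l+1)$, domination holds if and only if $L\ge2(l+1)$. For large $L$ and $H\ge l$, it holds if and only if $H\ge3(l+1)$.

3. **Admissibility survives at a singularity exactly when $\lambda\le1$** (Theorem 3). For every homogeneous limit prior with $\lambda>1$, an explicit James–Stein correction improves on the Bayes estimator.

Sections 2 and 3 describe the model and the learning methods. Section 4 analyzes the two posteriors, and Section 5 proves the domination and its sharpness. Section 6 discusses admissibility and the size of the advantage, and Section 7 concludes.

## 2 Linear Neural Networks

A linear neural network with input $x\in\mathbb R^M$, output $y\in\mathbb R^N$ and $H$ hidden units is

$$p(y|x,A,B)=\mathcal N_N(y;BAx,I),\tag{1}$$

where $A=(a_1,\dots,a_H)^t$ is $H\times M$ and $B=(b_1,\dots,b_H)$ is $N\times H$. Under the prior, all weights are independent centered normal variables, with variance $c_a^2$ in $A$ and $c_b^2$ in $B$. Put

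$$L=\max(M,N),\qquad l=\min(M,N),\qquad m=l+1.$$

The true distribution is $\mathcal N_N(y;W^*x,I)$, where $W^*$ is an arbitrary matrix. We assume $H\ge l$ unless stated otherwise.

The training inputs are fixed and whitened, so that $\sum_{i=1}^n x_ix_i^t=nI$. The test input satisfies $\mathbb E\,xx^t=I$ and $\mathbb E\|x\|^6<\infty$. Define

$$Y=n^{-1/2}\textstyle\sum_i y_ix_i^t,\qquad \theta=\sqrt n\,BA,\qquad \Theta=\sqrt n\,W^*.$$

If $N>M$ we transpose these matrices and exchange the layers, so that all three are $l\times L$. The likelihood is proportional to $e^{-\|Y-\theta\|^2/2}$, and

$$Y=\Theta+Z,\tag{2}$$

where $Z$ has independent standard normal entries. For matrices, $\|\cdot\|$ and the dot denote the Frobenius norm and inner product.

Let $U=YY^t$, with eigenvalues $u_1\ge\dots\ge u_l$. Write the singular value decomposition as $Y=\sum_i\sqrt{u_i}\,E_i$, with orthonormal rank-one matrices $E_i$. Put $\tau=nc_a^2c_b^2$ and assume $\tau\ge1$. The letter $C$ denotes constants that do not depend on $n$, $W^*$ or $Y$.

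## 3 Learning Methods

### 3.1 Bayes Estimation and Variational Bayes Approach

Bayes estimation predicts by averaging Eq.(1) over the posterior. The VB approach averages it over a global minimizer of the Kullback–Leibler (KL) divergence to the posterior, among distributions of the form $\prod_k r(a_k)r(b_k)$. For a predictive distribution $\hat p$, the generalization error is

$$G(n;W^*)=\mathbb E\,\mathrm{KL}\big(\mathcal N_N(W^*x,I)\,\big\|\,\hat p(\cdot|x)\big),\tag{3}$$

averaged over the training outputs and the test input. For ML estimation, $2nG_{\rm ML}=lL$.

We say that method $\alpha$ *asymptotically dominates* method $\beta$ if

$$\limsup_{n\to\infty}\ \sup_{W^*}\,n(G_\alpha-G_\beta)\le0,\qquad \limsup_{n\to\infty}\ \inf_{W^*}\,n(G_\alpha-G_\beta)<0.\tag{4}$$

The supremum is taken before the limit, so the true map may depend on $n$ in any way.

### 3.2 James–Stein Type Shrinkage Estimator

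The risk of an estimator $\delta=Y-g(Y)$ is $R(\delta,\Theta)=\mathbb E\|\delta-\Theta\|^2$. If $g$ is weakly differentiable, with $\|g\|^2$ and its partial derivatives integrable, then [Stein, 1981]

$$R(\delta,\Theta)=lL-\mathbb E\,\Gamma,\qquad \Gamma=2\operatorname{div}g-\|g\|^2.\tag{5}$$

We call $\Gamma$ the *gain*. The shrinkage estimator of [Nakajima and Watanabe, 2007] is

$$\delta_+=\textstyle\sum_i(1-L/u_i)_+\sqrt{u_i}\,E_i.\tag{6}$$

For this estimator $g$ is 1-Lipschitz and $\|g\|^2\le lL$, so $|\Gamma_+|\le3lL$. Since $\operatorname{div}(U^{-1}Y)=(L-m)\operatorname{tr}U^{-1}$,

$$\Gamma_+=L(L-2m)\operatorname{tr}U^{-1}\qquad\text{when }u_l>L.\tag{7}$$

Given the other rows of $Y$, the variable $1/(U^{-1})_{ii}$ is noncentral chi-square with $L-l+1$ degrees of freedom. Hence, for $L>m$ and every $\Theta$,

$$\mathbb E\operatorname{tr}U^{-1}\le l/(L-m).\tag{8}$$

Define $\varepsilon(s)=\mathbb E[(L-\chi)_+^2/\chi]$, where $\chi$ is chi-square with $L$ degrees of freedom and noncentrality $s^2$. For $L\ge3$ this function is finite, positive and decreasing on $[0,\infty)$. The next lemma is a quantitative form of the usual positive-part argument (see [Tsukuma, 2010]).

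**Lemma 1** *Let $L\ge2m$, and let $s$ be the smallest singular value of $\Theta$. Then*

$$R(\delta_+,\Theta)\le lL-L(L-2m)\,\mathbb E\operatorname{tr}U^{-1}-\varepsilon(s).\tag{9}$$

(Proof) The estimator $\delta_0=Y-LU^{-1}Y$ has risk $lL-L(L-2m)\mathbb E\operatorname{tr}U^{-1}$ [Efron and Morris, 1972; Matsuda and Strawderman, 2022]. With $\eta_i=(L-u_i)_+/\sqrt{u_i}$, we have

$$\|\delta_0-\Theta\|^2-\|\delta_+-\Theta\|^2=\textstyle\sum_i\eta_i^2+2\sum_i\eta_i\,E_i\cdot\Theta .$$

The substitution $E_i\mapsto-E_i$ preserves Lebesgue measure, and the densities of the two resulting values of $Y$ are proportional to $\exp(\pm\sqrt{u_i}E_i\cdot\Theta)$. Therefore $\mathbb E[\eta_iE_i\cdot\Theta]\ge0$. If $v$ is the left singular vector of $\Theta$ belonging to $s$, then $u_l\le\|v^tY\|^2$, which has the law of $\chi$. Thus $\mathbb E\eta_l^2\ge\varepsilon(s)$. (Q.E.D.)

## 4 Theoretical Analysis

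### 4.1 Variational Bayes Solution

For $H=l$, the mean of $\theta$ under the global VB solution is known to be

$$\delta_{\rm VB}=\sum_{i=1}^l\left(1-\frac{L+l+\sqrt{(L-l)^2+4u_i/\tau}}{2u_i}\right)_+\sqrt{u_i}\,E_i\tag{10}$$

[Nakajima *et al.*, 2013; 2015]. We check that further hidden units do not change it. For a single output, see also [Zhang and Randrianarisoa, 2026].

**Lemma 2** *For every $H\ge l$ and almost every $Y$, the VB posterior is normal in $(A,B)$, its mean of $\theta$ is Eq.(10), and its mean of $\|\theta-\delta_{\rm VB}\|^2$ is at most $H(L+l)$. Moreover, $\|\delta_{\rm VB}-\delta_+\|^2\le l/\tau$.*

(Proof) Rescale the weights so that $\theta=\sum_kb_ka_k^t$ and all prior variances equal $c=\sqrt\tau$. The VB objective depends on each factor only through its mean, its expected squared norm and its entropy. The optimal factors are therefore of the form $\mathcal N(\bar a_k,\alpha_kI)$ and $\mathcal N(\bar b_k,\beta_kI)$.

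Put $\bar\theta=\sum_k\bar b_k\bar a_k^t$. Up to a constant, twice the objective is $\|Y-\bar\theta\|^2$ plus, for each unit,

$$\|\bar a\|^2(l\beta+c^{-1})+\|\bar b\|^2(L\alpha+c^{-1})+Ll\alpha\beta+\frac{L\alpha+l\beta}{c}-L\log\alpha-l\log\beta .$$

Let $P(t)$ be the minimum of this expression subject to $\|\bar a\|\|\bar b\|=t$. For fixed $\alpha,\beta$, the minimum is an increasing affine function of $t$. Hence $f=P-P(0)$ is concave and increasing.

By Rotfel'd's theorem [Bhatia, 1997], the sum of such a function over the singular values $\sigma_i$ of a matrix is subadditive. Thus $\sum_kf(\|\bar a_k\|\|\bar b_k\|)\ge\sum_{i\le l}f(\sigma_i(\bar\theta))$, with equality for the singular value decomposition. So the optimal means are the minimizers of

$$\|Y-\bar\theta\|^2+\textstyle\sum_{i\le l}f(\sigma_i(\bar\theta)),$$

a problem that does not involve $H$. Its minimum value, less $\|Y\|^2$, is concave in $Y$ with supergradient $-2\bar\theta$. The minimizer is therefore unique almost everywhere, and equals Eq.(10).

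Stationarity gives $\alpha_k^{-1}=\mathbb E_r\|b_k\|^2+c^{-1}$ and $\beta_k^{-1}=\mathbb E_r\|a_k\|^2+c^{-1}$. The variance of $b_ka_k^t$ is thus at most $L\alpha_k\mathbb E_r\|b_k\|^2+l\beta_k\mathbb E_r\|a_k\|^2\le L+l$. Finally, the square root in the numerator of Eq.(10) lies between $L-l$ and $L-l+2\sqrt{u_i/\tau}$, which gives the last assertion. (Q.E.D.)

### 4.2 Bayes Posterior Distribution

Under the prior we may write $\theta=\sqrt\tau\,B_0A_0$, where $B_0$ ($l\times H$) and $A_0$ ($H\times L$) are standard normal. Put

$$Q=(I+\tau B_0B_0^t)^{-1},\qquad h=H-m,\qquad D=L-h.$$

Given $Q$, the columns of $Y$ are independent $\mathcal N(0,Q^{-1})$. Given $Q$ and $Y$, the matrix $\theta$ is normal with mean $(I-Q)Y$ and independent columns of covariance $I-Q$. The matrix $B_0B_0^t$ is Wishart, and inversion of symmetric matrices has Jacobian $\det Q^{-m}$. So the posterior density of $Q$ on $0\prec Q\prec I$ is

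$$\rho(Q)\propto\det(I-Q)^{h/2}\,\det Q^{(D-2m)/2}\exp\Big(-\frac{\operatorname{tr}UQ}{2}-\frac{\operatorname{tr}Q^{-1}}{2\tau}\Big).\tag{11}$$

We write $\langle\cdot\rangle$ for the posterior expectation. The Bayes estimator is $\delta_{\rm B}=Y-\langle Q\rangle Y$. Differentiating under the integral gives

$$\operatorname{div}(\langle Q\rangle Y)=L\langle\operatorname{tr}Q\rangle-\langle\|QY\|^2\rangle+\|\langle Q\rangle Y\|^2 .$$

The Bayes gain is therefore

$$\Gamma_{\rm B}=2L\langle\operatorname{tr}Q\rangle+\|\langle Q\rangle Y\|^2-2\langle\|QY\|^2\rangle\ \le\ 2L\langle\operatorname{tr}Q\rangle.\tag{12}$$

By orthogonal invariance, we take $U$ diagonal. The expectation of any matrix function of $Q$ is then diagonal. Define

$$S=Q(I-Q)^{-1},\quad \Omega=Q^{-1}/\tau,\quad q_i=\langle Q\rangle_{ii},\quad s_i=\langle S\rangle_{ii},\quad \omega_i=\langle\Omega\rangle_{ii}.$$

The following identities come from integration by parts over symmetric matrices, in the manner of [Haff, 1979].

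**Lemma 3** *If $h\ge4$, then*

$$u_iq_i=L-H+\omega_i-hs_i,\tag{13}$$

$$\langle\Omega^2\rangle_{ii}=(2m-D)\omega_i+(u_i+h+hs_i)/\tau,\tag{14}$$

$$u_is_i=\big\langle(I+S)\big((L-H+\operatorname{tr}S)I-(h-1)S\big)\big\rangle_{ii}+\omega_i+(1+s_i)/\tau,\tag{15}$$

$$\langle\|QY\|^2\rangle=L\langle\operatorname{tr}Q\rangle-h\langle\operatorname{tr}S\rangle+l/\tau\ \le\ D\langle\operatorname{tr}Q\rangle+l/\tau.\tag{16}$$

*Moreover, $\langle\|QY\|^6\rangle\le C$.*

(Proof) For each vector field $V(Q)$ below, $\rho V$ is Lipschitz and vanishes on the boundary, because $h\ge4$. The divergence theorem gives

$$\Big\langle2\operatorname{div}V+V\cdot\big(-h(I+S)+(D-2m)Q^{-1}-U+Q^{-2}/\tau\big)\Big\rangle=0.\tag{17}$$

On symmetric matrices, the linear map $K\mapsto F_1KF_2+F_2^tKF_1^t$ has trace $\operatorname{tr}F_1\operatorname{tr}F_2+\operatorname{tr}F_1F_2^t$. Also $dS=(I+S)\,dQ\,(I+S)$. With $\Pi=e_ie_i^t$, we obtain:

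| $V$ | $2\operatorname{div}V$ | Result |
|---|---|---|
| $(Q\Pi+\Pi Q)/2$ | $m$ | Eq.(13) |
| $\Pi$ | $0$ | Eq.(14) |
| $(S\Pi+\Pi S)/2$ | $\big((I+S)((m+\operatorname{tr}S)I+S)\big)_{ii}$ | Eq.(15) |
| $Q^2$ | $2m\operatorname{tr}Q$ | Eq.(16) |

In the substitutions we use $D-m=L-H$, $QS=S-Q\succeq0$ and $SQ^{-1}=I+S$.

For the moment bound, let $F=\|QY\|^2=\operatorname{tr}UQ^2$. Its derivative along $Q^2$ is $2\operatorname{tr}UQ^3\le2F$. Taking $V=F^kQ^2$ gives $\langle F^{k+1}\rangle\le(4k+lL+l)\langle F^k\rangle$ for $k=0,1,2$. (Q.E.D.)

Substituting Eq.(16) into Eq.(12), we find

$$\Gamma_{\rm B}=\textstyle\sum_i(2hs_i+u_iq_i^2)-2l/\tau\ \ge\ -2l/\tau.\tag{18}$$

Write each summand as $u_i^{-1}(2h\,u_is_i+(u_iq_i)^2)$ and apply Eqs.(13) and (15). This gives the exact formula

$$\Gamma_{\rm B}=\sum_i\frac1{u_i}\Big\{(L-m+\omega_i)^2-h^2+\Lambda_i+\frac{2h}\tau-2hs_i\Big(\omega_i-\frac1\tau\Big)\Big\}-\frac{2l}\tau,\tag{19}$$

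where

$$\Lambda_i=h^2s_i^2+2h\big\langle(I+S)\big((\operatorname{tr}S)I-(h-1)S\big)\big\rangle_{ii}.\tag{20}$$

An individual $\Lambda_i$ can be positive. We control their weighted sum by a monotonicity property.

Call a map $\Phi$ from symmetric matrices to symmetric matrices *ordered* if it satisfies two conditions:

- $\Phi(OTO^t)=O\Phi(T)O^t$ for every orthogonal $O$.
- For diagonal $T$, $T_{ii}\ge T_{jj}$ implies $\Phi(T)_{ii}\ge\Phi(T)_{jj}$.

**Lemma 4** *If $\Phi$ is ordered, continuous and compactly supported, then $T\mapsto\int\Phi(Q)e^{\operatorname{tr}TQ}dQ$ is ordered.*

(See Appendix A for the proof.)

### 4.3 Upper Bound of Bayes Gain

The central estimate bounds the Bayes gain, at every observation, by the expression in Eq.(7) and a small remainder.

**Proposition 1** *If $H\ge3m$ and $L\ge2m$, then for every $Y$ of full rank,*

$$\Gamma_{\rm B}\le L(L-2m)\operatorname{tr}U^{-1}+C\tau^{-1/2}(1+\operatorname{tr}U^{-1}).\tag{21}$$

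(Proof) We have $h\ge2m\ge4$. We distinguish three ranges of the integer $D$.

**1. When $D\ge2m$.** Since $s_i^2\le\langle(I+S)S\rangle_{ii}$ and $h/2-1\ge l$,

$$\Lambda_i\le2h\big\langle(I+S)\big((\operatorname{tr}S)I-lS\big)\big\rangle_{ii}.$$

Applying $ab\le(a^2+b^2)/2$ to the eigenvalues of $S$ gives $(\operatorname{tr}S)S\preceq((\operatorname{tr}S^2)I+lS^2)/2$. Hence

$$\Lambda_i\le2h\textstyle\sum_j(g_j-g_i),\qquad g_i=\langle S+S^2/2\rangle_{ii}.$$

If $l=1$, the right-hand side is zero. If $l\ge2$, let $\Phi$ be $S+S^2/2$ times the density in Eq.(11) with $U=0$, extended by zero. This map is ordered, and it is continuous because $h\ge6$. Lemma 4 at $T=-U/2$ shows that $u_i\le u_j$ implies $g_i\ge g_j$. In both cases,

$$\sum_i\frac{\Lambda_i}{u_i}\le-2h\sum_{i<j}(u_i^{-1}-u_j^{-1})(g_i-g_j)\le0.\tag{22}$$

Eq.(13) gives $hs_i\le L-H+\omega_i$, and Eq.(14) then gives $\omega_i^2\le(u_i+L+\omega_i)/\tau$. Together with $Q\prec I$, this yields

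$$\tau^{-1}\le\omega_i\le\tau^{-1}+\sqrt{(u_i+L)/\tau}.$$

Inserting these bounds and Eq.(22) into Eq.(19), we obtain

$$\Gamma_{\rm B}\le\big((L-m)^2-h^2\big)\operatorname{tr}U^{-1}+C\tau^{-1/2}(1+\operatorname{tr}U^{-1}).$$

This implies Eq.(21), because $h\ge m$.

**2. When $0<D<2m$.** Put $D'=2m-D\ge1$ and $J=I-\Omega/D'$. By Eqs.(14) and (13), and since $\tau D'\ge1$,

$$\langle J^2\rangle_{ii}=\frac{m-u_iq_i-hs_i}{D'}+\frac{u_i+h+hs_i}{\tau D'^2}\le\frac{m-u_iq_i}{D'}+\frac{u_i+h}{\tau}.$$

Using $QJ=Q-I/(\tau D')$ and Eq.(16), we get

$$\begin{aligned}0&\le\sum_iu_i^{-1}\big\langle\|(u_iQ-DJ)e_i\|^2\big\rangle\\&\le-D\langle\operatorname{tr}Q\rangle+\frac{D^2}{D'}\big(m\operatorname{tr}U^{-1}-\langle\operatorname{tr}Q\rangle\big)+\frac C\tau(1+\operatorname{tr}U^{-1}).\end{aligned}$$

Since $D+D'=2m$, this rearranges to

$$\langle\operatorname{tr}Q\rangle\le\frac D2\operatorname{tr}U^{-1}+\frac C\tau(1+\operatorname{tr}U^{-1}).$$

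Eq.(21) now follows from Eq.(12) and $D=L-h\le L-2m$.

**3. When $D\le0$.** Eq.(16) gives $\sum_iu_iq_i^2\le l/\tau$. By the Cauchy–Schwarz inequality, $\langle\operatorname{tr}Q\rangle\le(l\operatorname{tr}U^{-1}/\tau)^{1/2}$. Eq.(21) follows from Eq.(12) and $L\ge2m$. (Q.E.D.)

## 5 Generalization Properties

### 5.1 Domination

The generalization errors agree with the quadratic risks, uniformly in the true map.

**Lemma 5** *For $H\ge l$, we have $|2nG_{\rm VB}-R(\delta_+,\Theta)|\le Cn^{-1/2}$. For $H\ge3m$, we have $|2nG_{\rm Bayes}-R(\delta_{\rm B},\Theta)|\le Cn^{-1/2}$. The second bound holds for every $H\ge1$ if the constant is allowed to depend on $\Theta$.*

(See Appendix B for the proof.)

**Theorem 1** *Assume $H\ge3(l+1)$ and $L\ge2(l+1)$. There is a constant $C$ such that, for all $n$ with $\tau\ge 1$ and all true maps $W^*$,*

$$G_{\rm VB}(n;W^*)\le G_{\rm Bayes}(n;W^*)-\frac{\varepsilon(\sqrt n\,\gamma_l^*)}{2n}+\frac{C}{n^{3/2}},\tag{23}$$

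*where $\gamma_l^*$ is the smallest singular value of $W^*$. In particular, the VB approach asymptotically dominates Bayes estimation.*

(Proof) Proposition 1 and Eqs.(5) and (8) give

$$R(\delta_{\rm B},\Theta)\ge lL-L(L-2m)\,\mathbb E\operatorname{tr}U^{-1}-Cn^{-1/2}.$$

Comparing this with Lemma 1 and applying Lemma 5 proves Eq.(23). Both conditions in Eq.(4) follow, the second by taking $W^*=0$. (Q.E.D.)

The improvement is strict at order $1/n$ whenever $\sqrt n\gamma_l^*$ stays bounded, whatever the other singular values are. This covers every rank-deficient map and every delicate situation. The smallest example has four inputs, six hidden units and one output.

### 5.2 Sharpness of Thresholds

**Theorem 2** *In each of the following cases there is a fixed $\Theta$ for which $\liminf_n n(G_{\rm VB}-G_{\rm Bayes})>0$, so that domination fails.*

*(i) $H\ge3(l+1)$ and $L<2(l+1)$.*

*(ii) $l\le H<3(l+1)$ and $L\ge L_0$, where $L_0$ depends only on $l$.*

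(Proof) By Lemma 5, it suffices to compare risks.

(i) Take $\Theta=s(I,0)$ with $s$ large. The probability that $u_l\le L$ decays faster than any power of $s$, while $s^2\operatorname{tr}U^{-1}\to l$ in probability. Eq.(7) and the boundedness of $\Gamma_+$ give $\mathbb E\Gamma_+<0$, that is, $R(\delta_+,\Theta)>lL$. On the other hand, Eq.(18) gives $R(\delta_{\rm B},\Theta)\le lL+2l/\tau$.

(ii) Here $-1\le h<2m$. Take $L>H+m$ and $\Theta=\sqrt{L/\sigma}\,(I,0)$, where $\sigma>0$ will be chosen below. We first let $n\to\infty$. Since $|\Gamma_{\rm B}|\le2lL+2\operatorname{tr}U$, dominated convergence gives $\mathbb E\Gamma_{\rm B}\to\mathbb E\Gamma_\infty$, where $\Gamma_\infty$ is defined by Eqs.(11) and (12) with $1/\tau=0$. We must show that $\mathbb E\Gamma_\infty>\mathbb E\Gamma_+$ for large $L$.

Let $\mathcal A$ be the event $\|U/L-(1+\sigma^{-1})I\|\le L^{-1/4}$. Its complement has probability $O(e^{-c\sqrt L})$ for some $c>0$, and contributes $o(1/L)$ to both expectations.

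On $\mathcal A$, the posterior density is proportional to the integrable function $\det(I-Q)^{h/2}$ times $e^{-\varphi(Q)}$, where

$$2\varphi(Q)=\operatorname{tr}UQ-(L-H-m)\log\det Q .$$

The Hessian of $\varphi$ is at least $(L-H-m)/2$ on $0\prec Q\prec I$. Its minimizer $(L-H-m)U^{-1}$ tends to $Q_0=\sigma I/(1+\sigma)$ uniformly on $\mathcal A$. Hence the posterior mass outside any fixed neighborhood of $Q_0$ is exponentially small in $L$.

Multiply the vector fields in Lemma 3 by a fixed smooth cutoff that equals one near $Q_0$ and is supported inside the domain. Eq.(17) then holds for every $h\ge-1$, and the terms involving derivatives of the cutoff are exponentially small. So Eq.(19) holds with $\omega_i=1/\tau=0$ and with the cutoff inserted in the expectations, up to an exponentially small error.

Since $S=\sigma I$ at $Q_0$, we have $\Lambda_i\to h^2\sigma^2+2h(m-h)\sigma(1+\sigma)$ uniformly on $\mathcal A$. Eq.(7) also applies on $\mathcal A$ for large $L$. Therefore

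$$\lim_{L\to\infty}L\,\mathbb E(\Gamma_\infty-\Gamma_+)=\frac{l\sigma}{1+\sigma}\Big\{h(2m-h)\sigma^2+2h(m-h)\sigma+m^2-h^2\Big\}.\tag{24}$$

If $0<h<2m$, this is positive for large $\sigma$. If $h\in\{-1,0\}$, it is positive for small $\sigma$. Only finitely many $H$ are involved, so a single $L_0$ serves for all of them. (Q.E.D.)

## 6 Discussion

### 6.1 Consistency with Admissibility of Bayes Estimation

At each finite $n$, Bayes estimation minimizes the generalization error averaged over the prior. Theorem 1 is consistent with this. The region where the VB approach gains an amount of order $1/n$ has vanishing prior probability, so losses of smaller order elsewhere can balance the gain. To exclude asymptotic domination, one would need admissibility of the *limit* of the Bayes estimator. We now determine when this holds.

Let $\pi$ be a nonzero measure on a Euclidean space, finite on bounded sets, with

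$$\pi(t\mathcal B)=t^{2\lambda}\pi(\mathcal B)\qquad(t>0)\tag{25}$$

for all Borel sets $\mathcal B$ and some $\lambda>0$. Let $\delta_\pi$ be the posterior mean under $\pi$ in the model of Eq.(2).

Such measures describe the delicate situations around $W^*=0$. For example, let $1\le H\le L-l$, where $H<l$ is now allowed. After multiplication by $(2\pi\tau)^{lH/2}$, the density of $\sqrt\tau B_0$ increases to one. The rescaled prior of $\theta$ thus increases to a measure satisfying Eq.(25) with $2\lambda=lH$. This measure is finite on bounded sets because $\mathbb E\det(A_0A_0^t)^{-l/2}<\infty$. Since $\|\delta_{\rm B}\|\le\|Y\|$, dominated convergence and Lemma 5 give

$$2nG_{\rm Bayes}\to R(\delta_\pi,\Theta)\qquad\text{for each fixed }\Theta.\tag{26}$$

**Theorem 3** *(i) If $\lambda>1$, the estimator*

$$\delta'=\Big(1-\frac{2\lambda-2}{\|Y\|^2+4\lambda}\Big)\delta_\pi$$

*has strictly smaller risk than $\delta_\pi$ at every $\Theta$.*

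*(ii) If $\lambda\le1$, any estimator whose risk is at most that of $\delta_\pi$ on the support of $\pi$ equals $\delta_\pi$ almost everywhere.*

Thus $2\lambda$ takes the place of the dimension in [James and Stein, 1961], as the recurrence criterion of [Brown, 1971] suggests. Part (ii) uses the method of [Blyth, 1951] with logarithmic cutoffs as in [Brown and Hwang, 1982]. The measure $\pi$ need not have a density.

(Proof) Write $\delta=\delta_\pi$. By Eq.(25), $\int e^{t\theta\cdot Y-t^2\|\theta\|^2/2}d\pi$ is proportional to $t^{-2\lambda}$. Differentiating at $t=1$ gives $\langle\|\theta\|^2\rangle-\delta\cdot Y=2\lambda$. Since $\operatorname{div}\delta=\langle\|\theta\|^2\rangle-\|\delta\|^2\ge0$, we obtain

$$\operatorname{div}\delta+\delta\cdot(\delta-Y)=2\lambda.\tag{27}$$

Put $\kappa=\|Y\|^2+4\lambda$. From $\|\delta\|^2-\delta\cdot Y\le2\lambda$ it follows that $\|\delta\|^2\le\kappa$ and $\delta\cdot Y\le\kappa$.

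(i) With $b=2\lambda-2$, Eqs.(5) and (27) give

$$R(\delta',\Theta)-R(\delta,\Theta)=\mathbb E\Big[\frac{b^2\|\delta\|^2+4b\,\delta\cdot Y}{\kappa^2}-\frac{4\lambda b}{\kappa}\Big]\le-b^2\,\mathbb E\,\kappa^{-1}<0 .$$

(ii) For $j\ge2$, let $k(\theta)=(1-\log(1+\|\theta\|)/\log j)_+$. Let $\Delta_j$ be the excess of $\int R(\delta,\theta)k^2d\pi$ over its minimum among all estimators. If $p_\pi$ is the marginal density of $Y$, then

$$\Delta_j=\int\frac{\|\langle(\theta-\delta)k^2\rangle\|^2}{\langle k^2\rangle}\,p_\pi\,dY\le\int\big\langle\|\theta-\theta'\|^2(k(\theta)-k(\theta'))^2\big\rangle\,p_\pi\,dY,$$

where $\theta,\theta'$ are independent posterior draws. The inequality is Cauchy–Schwarz applied to

$$\langle(\theta-\delta)k^2\rangle=\tfrac12\big\langle(\theta-\theta')(k(\theta)-k(\theta'))(k(\theta)+k(\theta'))\big\rangle .$$

At the cost of a factor two, restrict to $\|Y-\theta'\|\le\|Y-\theta\|$, and put $Z=Y-\theta$. Then $\|\theta-\theta'\|\le2\|Z\|$. The difference $k(\theta)-k(\theta')$ vanishes unless $\|\theta\|\le j+2\|Z\|$, and

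$$|k(\theta)-k(\theta')|\le\frac{2\|Z\|(1+2\|Z\|)}{(1+\|\theta\|)\log j}.$$

Given $\theta$, the variable $Z$ is standard normal. Since $\lambda\le1$,

$$\Delta_j\le\frac C{(\log j)^2}\,\mathbb E\Big[(1+\|Z\|)^6\int_{\|\theta\|\le j+2\|Z\|}\frac{d\pi}{(1+\|\theta\|)^2}\Big]=O\Big(\frac1{\log j}\Big).$$

Suppose that $\tilde\delta$ is at least as good as $\delta$ on the support of $\pi$. There, $(\delta+\tilde\delta)/2$ improves on $\delta$ by at least $\frac14\mathbb E_\theta\|\delta-\tilde\delta\|^2$. Hence $\int\mathbb E_\theta\|\delta-\tilde\delta\|^2k^2d\pi\le4\Delta_j$. Letting $j\to\infty$ gives $\tilde\delta=\delta$ almost everywhere. (Q.E.D.)

The single-output network in which [Nakajima and Watanabe, 2007] observed the reversal has $2\lambda=1$ at the origin, so the admissibility argument is valid there. Their network with $(L,l,H)=(50,30,20)$ has $2\lambda=600$ at the origin, and its limit Bayes estimator is inadmissible.

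### 6.2 Size of the Advantage

Taking expectations in Eq.(27) at $\Theta=0$, where $\mathbb E\operatorname{div}\delta=\mathbb E\,\delta\cdot Y$, gives $R(\delta_\pi,0)=2\lambda$. So the exponent in Eq.(25) is indeed the learning coefficient. For the shrinkage estimator,

$$R(\delta_+,0)=\mathbb E\sum_i\frac{(u_i-L)_+^2}{u_i}\le\frac{\mathbb E\|U-LI\|^2}{L}=l(l+1).$$

Thus, for $l\le H\le L-l$ and $W^*=0$,

$$2nG_{\rm ML}=lL,\qquad 2nG_{\rm Bayes}\to lH,\qquad \lim_n 2nG_{\rm VB}\le l(l+1).$$

With 784 inputs, 100 hidden units and 10 outputs, these values are 7840, 1000 and at most 110. By Theorem 1, no other true map reverses the last comparison at order $1/n$.

The two methods respond differently to width. Each added unit moves prior mass away from low-rank maps and weakens the Bayes shrinkage. The VB approach prunes the added units, and its shrinkage is unchanged (Lemma 2).

### 6.3 Scope of Assumptions

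The optimal VB factors are isotropic normal distributions. The results therefore also hold for the common mean-field family in which all weights are independent normal variables. They concern the global optimum.

Independent random inputs can be whitened with their sample second-moment matrix. The test inputs then have second-moment matrix $I+O_p(n^{-1/2})$. Both risks are uniformly bounded, so Eq.(23) holds conditionally on the inputs, in the whitened coordinates, with $C$ replaced by $O_p(1)$.

## 7 Conclusions and Future Work

We have proved that the VB approach asymptotically dominates Bayes estimation in linear neural networks with $H\ge3(l+1)$ and $L\ge2(l+1)$, and that neither threshold can be lowered. We have also shown that admissibility protects the Bayes estimator in the limit only when the learning coefficient is at most one.

Two ranges remain open. For $l\le H<3(l+1)$, we have excluded domination only when $L$ is large. For $H<l$, Theorem 3 shows that the admissibility argument can fail, but does not decide whether the VB approach itself dominates. The corresponding questions for nonlinear networks and mixture models are also open.

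## A Proof of Lemma 4

We use a maximum principle. The rates $(t_j-t_k)^{-2}$ that appear below are those of the eigenvector moment flow of [Bourgade and Yau, 2017].

We have $e^{T\cdot Q}=e^{\|T\|^2/2}e^{-\|T-Q\|^2/2}e^{\|Q\|^2/2}$, and positive invariant scalar factors preserve orderedness. It therefore suffices to show that the heat flow $\partial_r\Psi_r=\Delta\Psi_r$, $0\le r\le1/2$, preserves orderedness for continuous, compactly supported $\Psi_0$.

The solution is continuous, is smooth for $r>0$, and vanishes at infinity uniformly in $r$. It commutes with orthogonal conjugation, so $\Psi_r(T)$ is scalar on each eigenspace of $T$.

Suppose that orderedness fails. Then

$$e^{-r}\big(w^t\Psi_r(T)w-v^t\Psi_r(T)v\big)$$

attains a positive maximum over $r$, $T$, and unit eigenvectors $v,w$ of $T$ with eigenvalues $t_v\ge t_w$. At the maximum, $r>0$ and $t_v>t_w$.

Take $T=\operatorname{diag}(t_k)$ and $\Psi_r(T)=\operatorname{diag}(\psi_k)$. Let $\mathcal V,\mathcal W$ be the index sets of the two eigenspaces, and $\psi_v,\psi_w$ the corresponding values. Define $F(r,T')=\sum_j\ell_j\Psi_r(T')_{jj}$, where $\ell_j$ is $1/|\mathcal W|$ on $\mathcal W$, $-1/|\mathcal V|$ on $\mathcal V$, and zero elsewhere. Maximality in time gives

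$$\Delta F=\partial_rF\ge\psi_w-\psi_v>0\tag{28}$$

at this point. We now compute $\Delta F$ in an orthonormal basis.

If $K$ commutes with $T$, then for small $\epsilon$ the value $F(r,T+\epsilon K)$ is an average of differences of the kind being maximized. Hence $\partial_KF=0$ and $\partial_K^2F\le0$.

The remaining directions are $K=(e_je_k^t+e_ke_j^t)/\sqrt2$ with $t_j\ne t_k$. A rotation by the angle $\epsilon$ in the $(j,k)$ plane takes $T$ to

$$T+\sqrt2\,\epsilon(t_j-t_k)K+\epsilon^2K'+O(\epsilon^3),$$

where $K'$ is diagonal. By equivariance, the rotation changes $F$ by $(\ell_j-\ell_k)(\psi_k-\psi_j)\sin^2\epsilon$. Since $\partial_{K'}F=0$, comparison of the second-order terms gives

$$(t_j-t_k)^2\,\partial_K^2F=(\ell_j-\ell_k)(\psi_k-\psi_j).$$

Summing over all directions, we obtain

$$\Delta F\le\sum_{k\notin\mathcal W}\frac{\psi_k-\psi_w}{(t_k-t_w)^2}-\sum_{k\notin\mathcal V}\frac{\psi_k-\psi_v}{(t_k-t_v)^2}.$$

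By maximality, $\psi_k\le\psi_w$ when $t_k\le t_v$, and $\psi_k\ge\psi_v$ when $t_k\ge t_w$. Consider the total contribution of one index $k$.

1. When $t_w\le t_k\le t_v$, each term that is present contributes a nonpositive amount.
2. When $t_k<t_w$, the first numerator is nonpositive and $(t_k-t_w)^2<(t_k-t_v)^2$. The contribution is at most $(\psi_v-\psi_w)/(t_k-t_v)^2<0$.
3. When $t_k>t_v$, the second numerator is nonnegative and $(t_k-t_v)^2<(t_k-t_w)^2$. The contribution is at most $(\psi_v-\psi_w)/(t_k-t_w)^2<0$.

Thus $\Delta F\le0$, contradicting Eq.(28). (Q.E.D.)

## B Proof of Lemma 5

Let $\xi$ be a random vector, with expectation denoted by $\langle\cdot\rangle$. Put $\mu=\langle\xi\rangle$ and $\nu=\langle\|\xi\|^2\rangle$. Let $p_0=\mathcal N(0,I)$ and $p=\langle\mathcal N(\xi,I)\rangle$. We first prove

$$\big|\mathrm{KL}(p_0\|p)-\|\mu\|^2/2\big|\le C\langle\|\xi\|^3+\|\xi\|^6\rangle.\tag{29}$$

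For the lower bound, take the positive function $f(z)=1-\mu\cdot z+(\mu\cdot z)^2/2$. Since $f(z)f(-z)\ge1$, we have $\mathbb E_{p_0}\log f\ge0$. Also $\mathbb E_pf\le1-\|\mu\|^2/2+\nu^2/2$. Hence

$$\mathrm{KL}(p_0\|p)\ge\mathbb E_{p_0}\log f-\log\mathbb E_pf\ge\|\mu\|^2/2-\nu^2/2,$$

and $\nu^2\le\langle\|\xi\|^3+\|\xi\|^6\rangle$.

For the upper bound, write $p/p_0=\langle e^\zeta\rangle$ with $\zeta=z\cdot\xi-\|\xi\|^2/2$, and put $\zeta_0=\zeta-\langle\zeta\rangle$. Taylor's and Jensen's inequalities give

$$\langle e^{\zeta_0}\rangle\ge1+\big(\langle\zeta_0^2\rangle/2-\langle|\zeta_0|^3\rangle/6\big)_+ .$$

Since $\log(1+w)\ge w-w^{3/2}$ for $w\ge0$, it follows that

$$\log\langle e^\zeta\rangle\ge\langle\zeta\rangle+\langle\zeta_0^2\rangle/2-C\langle|\zeta_0|^3\rangle.$$

Averaging over $z\sim p_0$, we have $\mathbb E\langle\zeta\rangle=-\nu/2$ and $\mathbb E\langle\zeta_0^2\rangle\ge\nu-\|\mu\|^2$. This proves Eq.(29).

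Apply Eq.(29) to $\xi=(BA-W^*)x$ under either posterior. If $\delta$ is the posterior mean of $\theta$, we obtain $2nG=R(\delta,\Theta)+O(n^{-1/2})$, provided that $\mathbb E\langle\|\theta-\Theta\|^6\rangle$ is bounded. By Eq.(2), it suffices to bound $\mathbb E\langle\|\theta-Y\|^6\rangle$.

Under the Bayes posterior, $\theta-Y$ is $-QY$ plus a conditionally normal matrix with covariance at most the identity. For $H\ge3m$, Lemma 3 gives a uniform bound. For any $H\ge1$, the inequality $\|QY\|\le\|Y\|$ gives a bound that depends on $\Theta$ but not on $n$.

Under the VB posterior, Lemma 2 shows that $\|\delta_{\rm VB}-Y\|\le C$, and that $\theta-\delta_{\rm VB}$ is a quadratic polynomial in normal variables with bounded second moment. Its sixth moment is then bounded, by the equivalence of norms on polynomials of fixed degree. Finally, $\|\delta_{\rm VB}-\delta_+\|^2\le l/\tau$ gives $|R(\delta_{\rm VB},\Theta)-R(\delta_+,\Theta)|\le Cn^{-1/2}$. (Q.E.D.)

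## References

[Aoyagi and Watanabe, 2005] M. Aoyagi and S. Watanabe. Stochastic Complexities of Reduced Rank Regression in Bayesian Estimation. *Neural Networks*, 18:924–933, 2005.

[Attias, 1999] H. Attias. Inferring Parameters and Structure of Latent Variable Models by Variational Bayes. In *Proc. of UAI*, 1999.

[Berger *et al.*, 2005] J. O. Berger, W. Strawderman, and D. Tang. Posterior Propriety and Admissibility of Hyperpriors in Normal Hierarchical Models. *Annals of Statistics*, 33:606–646, 2005.

[Bhatia, 1997] R. Bhatia. *Matrix Analysis*, Section IV.2. Springer, 1997.

[Blyth, 1951] C. R. Blyth. On Minimax Statistical Decision Procedures and Their Admissibility. *Annals of Mathematical Statistics*, 22:22–42, 1951.

[Bourgade and Yau, 2017] P. Bourgade and H.-T. Yau. The Eigenvector Moment Flow and Local Quantum Unique Ergodicity. *Communications in Mathematical Physics*, 350:231–278, 2017.

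[Brown, 1971] L. D. Brown. Admissible Estimators, Recurrent Diffusions, and Insoluble Boundary Value Problems. *Annals of Mathematical Statistics*, 42:855–903, 1971.

[Brown and Hwang, 1982] L. D. Brown and J. T. Hwang. A Unified Admissibility Proof. In *Statistical Decision Theory and Related Topics III*. Academic Press, 1982.

[Coulson and Wells, 2026] D. A. Coulson and M. T. Wells. Minimaxity and Admissibility of Bayesian Neural Networks. arXiv:2604.04673, 2026.

[Efron and Morris, 1972] B. Efron and C. Morris. Empirical Bayes on Vector Observations: An Extension of Stein's Method. *Biometrika*, 59:335–347, 1972.

[Haff, 1979] L. R. Haff. An Identity for the Wishart Distribution with Applications. *Journal of Multivariate Analysis*, 9:531–544, 1979.

[Hinton and van Camp, 1993] G. E. Hinton and D. van Camp. Keeping Neural Networks Simple by Minimizing the Description Length of the Weights. In *Proc. of COLT*, pages 5–13, 1993.

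[James and Stein, 1961] W. James and C. Stein. Estimation with Quadratic Loss. In *Proc. of the 4th Berkeley Symposium*, pages 361–379, 1961.

[Matsuda and Komaki, 2015] T. Matsuda and F. Komaki. Singular Value Shrinkage Priors for Bayesian Prediction. *Biometrika*, 102:843–854, 2015.

[Matsuda and Strawderman, 2022] T. Matsuda and W. E. Strawderman. Estimation under Matrix Quadratic Loss and Matrix Superharmonicity. *Biometrika*, 109:503–519, 2022.

[Nakajima and Watanabe, 2007] S. Nakajima and S. Watanabe. Variational Bayes Solution of Linear Neural Networks and Its Generalization Performance. *Neural Computation*, 19:1112–1153, 2007.

[Nakajima *et al.*, 2013] S. Nakajima, M. Sugiyama, S. D. Babacan, and R. Tomioka. Global Analytic Solution of Fully-observed Variational Bayesian Matrix Factorization. *Journal of Machine Learning Research*, 14:1–37, 2013.

[Nakajima *et al.*, 2015] S. Nakajima, R. Tomioka, M. Sugiyama, and S. D. Babacan. Condition for Perfect Dimensionality Recovery by Variational Bayesian PCA. *Journal of Machine Learning Research*, 16:3757–3811, 2015.

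[Stein, 1981] C. Stein. Estimation of the Mean of a Multivariate Normal Distribution. *Annals of Statistics*, 9:1135–1151, 1981.

[Tsukuma, 2008] H. Tsukuma. Admissibility and Minimaxity of Bayes Estimators for a Normal Mean Matrix. *Journal of Multivariate Analysis*, 99:2251–2264, 2008.

[Tsukuma, 2010] H. Tsukuma. Shrinkage Minimax Estimation and Positive-Part Rule for a Mean Matrix in an Elliptically Contoured Distribution. *Statistics and Probability Letters*, 80:215–220, 2010.

[Watanabe, 2009] S. Watanabe. *Algebraic Geometry and Statistical Learning Theory*. Cambridge University Press, 2009.

[Watanabe and Amari, 2003] S. Watanabe and S. Amari. Learning Coefficients of Layered Models When the True Distribution Mismatches the Singularities. *Neural Computation*, 15:1013–1033, 2003.

[Wei and Lau, 2023] S. Wei and E. Lau. Variational Bayesian Neural Networks via Resolution of Singularities. arXiv:2302.06035, 2023.

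[Zhang and Randrianarisoa, 2026] I. Zhang and T. Randrianarisoa. The Impact of Likelihood Tempering on the Limiting Predictive Moments of Variational Bayesian Linear Neural Networks. arXiv:2610.09132, 2026.
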